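# Universal Consistency and Minimax Rates for Quantile-Optimal Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantile-optimal dynamic treatment regime chooses treatments over time to make a given quantile of the final outcome as large as possible. Available guarantees for estimating such a regime restrict the outcome model or the shape of the outcome distribution. We give an estimator for sequentially randomized trials, with any number of stages and treatments, whose quantile converges almost surely to the optimum under every generative distribution. Under smoothness, margin and growth conditions, the estimator adaptively attains the minimax rate of quantile regret. We determine this rate up to constants, except in one parameter range where a logarithmic factor remains. The rate contains a term, sometimes dominant, that arises only because the optimal quantile is unknown. We also prove that no estimator is universally consistent when the treatment probabilities are unknown.

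## 1. Introduction

A dynamic treatment regime specifies, at each decision point, which treatment to give as a function of what has been observed so far. Regimes are usually ranked by their mean outcome. When the outcome is skewed, or when the patients who fare worst are the main concern, a quantile is a natural alternative.

Regression-based estimation of quantile-optimal regimes was introduced by Linn, Laber and Stefanski (2014), henceforth LLS. Their Threshold Interactive Q-learning (TIQ-learning) maximizes the chance that the outcome exceeds a threshold. Their Quantile Interactive Q-learning (QIQ-learning) applies it at an estimate of the optimal quantile. Their main theorem asserts that the resulting quantile converges in probability to the optimum. It covers two stages, binary treatments and independent additive errors with a continuous distribution. It also requires consistent working models and the absence of first-stage ties, and it gives no rate.

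Direct-search estimators avoid a full outcome model. Wang et al. (2018) maximize a weighted empirical quantile over a parametric class of regimes. Xia, Zhang and Kong (2025), whose work is closest to ours, combine kernel classification with bisection over thresholds. They obtain rates approaching $n^{-1/3}$ under noise conditions and two-sided linear growth of the outcome distribution, and they treat discrete outcomes by smoothing. Lei and Qu (2026) allow several treatments and risk constraints, and prove convergence to the best quantile in a restricted class under a crossing condition. The oracle inequalities of Ai, Wu and Zhang (2026) apply to criteria that are root-$n$ estimable for each regime, which a quantile need not be. Guggenberger, Mehta and Pavlov (2026) study exact finite-sample minimax regret for a single decision. To our knowledge, neither universal consistency nor nonparametric minimax rates have been established for this problem.

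We prove three results.

1. In a randomized trial, consistency holds almost surely with no assumption on the distribution of the covariates or the outcome (Theorem 2.3).
2. Over classes indexed by smoothness, margin and growth exponents, the same method attains the minimax regret exponent (Theorem 2.4). Its rate can be arbitrarily close to $n^{-1}$. For some classes, not knowing the optimal quantile costs a polynomial factor.
3. With unknown treatment probabilities, universal consistency is impossible, even for one binary decision (Theorem 2.7).

Several tools are borrowed. The reduction from quantiles to thresholds is due to LLS. We use fixed-sequence testing as in Angelopoulos et al. (2021). Working slightly below the target level also appears in the buffered quantiles of Alipour-Vaezi, Zhong and Khodadadian (2026). Our analysis at a fixed threshold follows Audibert and Tsybakov (2007) and the hold-out arguments in Massart (2007). The impossibility proof combines the fine-scale confounding of Robins and Ritov (1997) with a diagonal construction in the style of Devroye (1982).

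## 2. Certified Quantile Learning

We observe $3n$ independent copies of $(X_1,A_1,\dots,X_K,A_K,Y)$. Here $X_t\in\mathbb R^{p_t}$ with $p_1\ge1$, the treatment $A_t$ lies in a finite set with at least two elements, and larger values of $Y\in\mathbb R$ are preferred. Histories are $H_1=X_1$ and $H_{t+1}=(H_t,A_t,X_{t+1})$. A regime $\pi=(\pi_1,\dots,\pi_K)$ is a sequence of measurable maps from histories to treatments.

As in LLS, the data come from a sequentially randomized trial and satisfy causal consistency, sequential ignorability and positivity. The randomization probabilities $e_t(a\mid h)\ge e_0>0$ are known. The law $\mathrm{pr}^\pi$ of the trajectory under $\pi$ then has density

$$W^\pi=\prod_{t=1}^K\frac{1\{A_t=\pi_t(H_t)\}}{e_t(A_t\mid H_t)}\le w:=e_0^{-K}$$

with respect to the observed law. Fix $\tau\in(0,1)$ and define

$$F^\pi(y)=E\{W^\pi1(Y\le y)\},\qquad F^*(y)=\inf_\pi F^\pi(y),$$

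$$q^\pi=\inf\{y:F^\pi(y)\ge\tau\},\qquad y^*=\sup_\pi q^\pi .$$

The *regret* of $\pi$ is $y^*-q^\pi$. The threshold Q-functions are

$$Q_K(h,a;y)=\mathrm{pr}(Y\le y\mid H_K=h,A_K=a),$$

$$Q_t(h,a;y)=E\{V_{t+1}(H_{t+1};y)\mid H_t=h,A_t=a\}\quad(t<K),$$

where $V_t=\min_aQ_t$. All proofs are in Section 5.

**Lemma 2.1.** *We have $y<q^\pi$ if and only if $F^\pi(y)<\tau$, and $y<y^*$ if and only if $F^*(y)<\tau$. The value $y^*$ is finite. For every $\pi$ and $y$,*

$$F^\pi(y)-F^*(y)=\sum_{t=1}^KE^\pi\{Q_t(H_t,A_t;y)-V_t(H_t;y)\}.\tag{1}$$

### 2.1 Certifying a threshold

By Lemma 2.1, a regime has quantile above $y$ exactly when $F^\pi(y)<\tau$ holds strictly. A consistent estimate of $F^\pi(y)$ with no error bound cannot establish a strict inequality, so we test it on fresh data.

Split the sample into parts $\mathcal D_0,\mathcal D_1,\mathcal D_2$ of size $n$. Let $\widehat F_j^\pi(y)$ be the average of $W^\pi1(Y\le y)$ over $\mathcal D_j$. Let $\mathcal Y$ be the set of multiples of $2^{-\lceil\log_2n\rceil}$ in $[-n,n]$. Choose $\eta\in(0,1)$ and put $\ell=\log(4/\eta)$.

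**Certified quantile learning (CQ-learning) algorithm:**

- **CQ.1** Use $\mathcal D_0$ to build a finite library $\mathcal L$ of regimes.
- **CQ.2** For each $y\in\mathcal Y$, let $\widetilde\pi_y$ minimize $\widehat F_1^\pi(y)$ over $\mathcal L$.
- **CQ.3** Say that $y$ *passes* if $\widehat F_2^{\widetilde\pi_y}(y)+w\sqrt{\ell/(2n)}<\tau$. Let $\widehat y$ be the largest grid point such that it and all smaller grid points pass.
- **CQ.4** Return $\widehat\pi=\widetilde\pi_{\widehat y}$. If the smallest grid point fails, set $\widehat y=-\infty$ and return any regime.

**Lemma 2.2.** *Let $\zeta=w\{\log(16|\mathcal L||\mathcal Y|/\eta)/(2n)\}^{1/2}$. With probability at least $1-\eta/2$, both of the following hold:*

*(A) $q^{\widehat\pi}>\widehat y$;*

*(B) $\widehat y\ge y$ for every $y\in\mathcal Y$ with $\min_{\pi\in\mathcal L}F^\pi(y)<\tau-4\zeta$.*

### 2.2 Libraries of candidate regimes

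Any threshold learner, fitted at each $y\in\mathcal Y$, supplies a library. For results that need no working model we use two kinds of candidates.

**Step regimes.** For some integer $k$, each rule is constant, given past treatments, on each dyadic cube of side $2^{-k}$ in $[-k,k)^{p_1+\dots+p_t}$ and on the complement of that box. There are countably many step regimes.

**Net regimes.** Put $d=p_1+\dots+p_K$. Let $\Sigma(\beta,\Lambda)$ be the Hölder ball on a unit cube of dimension at most $d$. Its members have derivatives up to order $\lceil\beta\rceil-1$ bounded by $\Lambda$, and the highest of these are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $\Lambda$. This ball has a supremum-norm $\varepsilon$-net of log-cardinality at most $C\varepsilon^{-d/\beta}$ for $\varepsilon\le1$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

Choose a net element for each $t$ and each $(a_1,\dots,a_t)$, and at stage $t$ give the treatment $a_t$ whose element is smallest at the observed covariates. Outside the cube give a fixed treatment. The regimes obtained from all such choices form a *net class*.

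Fix a countable set $\mathcal B\subset(0,\infty)$, such as the positive rationals. Form a list $\Pi_1,\Pi_2,\dots$ containing each step regime as a singleton, and the net class for each $\beta\in\mathcal B$, integer radius and accuracy $2^{-k}$. Enumerate diagonally, so that for fixed $\beta$ and radius the class of accuracy $2^{-k}$ has index $O(k^2)$. The *default library* contains one minimizer of $\widehat F_0^\pi(y)$ over $\Pi_j$ for each $j\le n$ and $y\in\mathcal Y$. Its size is at most $n(4n^2+1)$.

### 2.3 Theoretical results

**Theorem 2.3** (Universal consistency). *Take $\eta=n^{-2}$.*

*(A) With the default library, $q^{\widehat\pi}\to y^*$ and $\widehat y\to y^*$ almost surely, for every generative distribution.*

*(B) The same limits hold in probability for any libraries of size at most $e^{o(n)}$ such that $\min_{\pi\in\mathcal L}F^\pi(y)\to F^*(y)$ in probability for each dyadic rational $y$.*

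Part (A) permits ties between treatments, atoms and gaps in the outcome distribution, and arbitrary tails. For integer-valued outcomes it shows that the regret is eventually zero almost surely. Part (B) applies to the TIQ-learning library, which is consistent at each threshold under assumptions A1–A3 of LLS by their Theorem 2.7. Their assumptions A4 and A5 are then unnecessary.

Rates require conditions on the distribution. Let $\pi^*$ minimize $Q_t(h,\cdot\,;y^*)$ at each stage, with ties broken in a fixed order. Let $M_t(h)$ be the difference between the two smallest entries of $Q_t(h,\cdot\,;y^*)$. Fix the design and constants $\alpha\ge0$, $\beta>0$, $\gamma\ge1$ and $\Lambda\ge1$. The class $\mathcal P(\alpha,\beta,\gamma,\Lambda)$ consists of the laws with covariates in $[0,1]^d$ and $|y^*|\le\Lambda$ that satisfy:

- **B1.** Almost surely, $y\mapsto Q_K(H_K,A_K;y)$ is $\Lambda$-Lipschitz.
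- **B2.** For each $y\in[y^*-1/\Lambda,y^*]$, each $t$ and each $(a_1,\dots,a_t)$, $Q_t$ agrees almost surely with a function of the covariates in $\Sigma(\beta,\Lambda)$.
- **B3.** $\mathrm{pr}^{\pi^*}\{\min_tM_t(H_t)\le u\}\le\Lambda u^\alpha$ for all $u>0$.
- **B4.** $F^*(y^*-u)\le\tau-u^\gamma/\Lambda$ for $0<u\le1/\Lambda$.

Condition B3 is a quantitative no-ties condition at the single threshold $y^*$, and is vacuous when $\alpha=0$. Condition B4 holds with $\gamma=1$ if the outcome density under $\pi^*$ is bounded below near $y^*$. Larger $\gamma$ allows that density to vanish. The covariates need not have a density.

Define

$$\nu=\frac d\beta,\qquad g=\min\Big(1,\frac{\gamma}{1+\alpha}\Big),\qquad \kappa_1=\alpha g+(2+\nu)(\gamma-\alpha g),\qquad \kappa_2=2\gamma g.$$

Let $R_n(\eta)$ be the infimum of the $x$ for which some estimator has regret at most $x$ with probability at least $1-\eta$ under every law in the class. Constants below do not depend on $n$, $\eta$ or the law.

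**Theorem 2.4** (Minimax regret). *There are $c,C,n_0>0$ such that the following hold for $n\ge n_0$ and $n^{-2}\le\eta\le1/8$.*

*(A) If $\beta\in\mathcal B$, then under every law in $\mathcal P(\alpha,\beta,\gamma,\Lambda)$, CQ-learning with the default library satisfies, with probability at least $1-\eta$,*

$$y^*-q^{\widehat\pi}\le C\big\{n^{-1/\kappa_1}+(\ell/n)^{1/\kappa_2}\big\}.$$

*(B) If $\Lambda$ exceeds a constant depending only on $\alpha,\beta,\gamma,d,\tau$, then*

$$R_n(\eta)\ge c\big\{(nL_n)^{-1/\kappa_1}+(\ell/n)^{1/\kappa_2}\big\},$$

*where $L_n=1$ if $\gamma\le1+\alpha$ or $\alpha=0$, and $L_n=\log n$ otherwise.*

The estimator does not use $\alpha$, $\gamma$, $\Lambda$ or the value of $\beta\in\mathcal B$. Any given $\beta$ can be included in $\mathcal B$, so (A) bounds $R_n(\eta)$ for every class.

**Remark 2.5.** For fixed $\eta$, the minimax exponent is always $1/\max(\kappa_1,\kappa_2)$. The two bounds agree up to constants, in both $n$ and $\eta$, unless $\alpha>0$ and $\gamma>\alpha+\max(1,\alpha/\nu)$. In that range they differ by at most $(\log n)^{1/\kappa_1}$. For $\gamma\le1+\alpha$ the result reads

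$$R_n(\eta)\asymp n^{-\frac{1+\alpha}{\gamma(2+\alpha+\nu)}}+\Big\{\frac{\log(1/\eta)}{n}\Big\}^{\frac{1+\alpha}{2\gamma^2}}.$$

When $\gamma=1$ the first term dominates, and it equals the classification rate of Audibert and Tsybakov (2007) under their mild density assumption.

**Remark 2.6.** An estimator that is told $y^*$ and the class attains $n^{-1/\kappa_1}$, as shown at the end of Section 5.2. The second term is therefore the cost of not knowing $y^*$. For fixed $\eta$, it is polynomially larger than the first exactly when

$$1+(\alpha+\nu)/2<\gamma<\alpha+\alpha/\nu,$$

a range that is nonempty if and only if $\alpha>\nu$. For example, if $\alpha=1$, $\gamma=2$ and $\nu<1$, the minimax rate is $n^{-1/4}$, while $n^{-1/(3+\nu)}$ is attainable with $y^*$ known. The near-oracle behavior found by Xia et al. (2025) under linear growth thus does not extend to vanishing densities.

The last result shows that Theorem 2.3(A) cannot dispense with known treatment probabilities.

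**Theorem 2.7** (No universal consistency in observational studies). *Let $K=1$ and $\tau=1/2$. Consider the laws with $X$ uniform on $[0,1]$, $A\in\{-1,1\}$, $Y\in\{0,1,2\}$, no unmeasured confounding, and unknown $\mathrm{pr}(A=1\mid X)\in[1/4,3/4]$. For every sequence of estimated regimes, there is such a law under which the regret does not converge to zero in probability.*

In this model, nearest-neighbor regression in each arm gives a regime that is consistent for the mean, or for any fixed threshold, under every law (Stone, 1977). The results of Robins and Ritov (1997) and Aronow et al. (2021) rule out *uniform* consistency for means. Theorem 2.7 gives failure at one fixed law.

## 3. An Example

The test in CQ.3 matters even when the working models are correct. The following example satisfies A1–A5 of LLS, yet QIQ-learning is inconsistent. Their Theorem 2.8, as stated in the arXiv text, therefore needs a further hypothesis. Strict monotonicity of the error distribution, which appears in their Lemma 2.6(D), would exclude the example.

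Let $\tau=1/2$, let $X_1$ be uniform on $(0,1)$, and randomize $A_1,A_2\in\{-1,1\}$ equally. If $A_1=1$, let $X_2=\pm3$ with equal probabilities, independently of $X_1$. If $A_1=-1$, let $X_2=-X_1/4$. Put $Y=X_2-1+A_2+\epsilon$, with $\epsilon$ independent and uniform on $(-1/2,1/2)$. Then $A_2=1$ is optimal.

For $y$ near zero, the first-stage Q-functions are $1/2$ under $A_1=1$ and $1/2+y+X_1/4$ under $A_1=-1$. Hence $F^*(0)=1/2$ and $F^*(y)<1/2$ for $y<0$, so $y^*=0$. The treatment contrast at $y^*$ is $X_1/4>0$, so there are no ties.

Suppose that every model component is known except $p=\mathrm{pr}(X_2=-3\mid A_1=1)$, which is estimated by the sample proportion $\widehat p$. The estimated conditional laws then converge uniformly in total variation. With probability tending to $1/2$ we have $\widehat p<1/2$. On that event, the plug-in estimate of $F^*$ first reaches $1/2$ at a point above $5/2$, where the estimated rule gives everyone $A_1=1$. The true median of that regime is $-5/2$, so its regret is $5/2$.

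## 4. Discussion

Known randomization probabilities make quantile-optimal regimes learnable under every distribution, because they allow a strict inequality to be verified with a distribution-free error bound. The price of this verification is the second term in Theorem 2.4, and no estimator can avoid it.

The default library is a theoretical device, since minimizing over its nets is expensive. With a library from a practical threshold learner, the remaining steps take polynomial time and Theorem 2.3(B) applies. Our rate conditions are not nested with those of Xia et al. (2025) or Lei and Qu (2026), who allow estimated treatment probabilities under further assumptions. Theorem 2.7 shows that some such assumption is needed. We have not closed the logarithmic gap described in Remark 2.5.

## 5. Supplementary Materials

### 5.1 Proofs of Lemmas 2.1 and 2.2 and Theorem 2.3

*Proof of Lemma 2.1.* The first equivalence follows from right continuity of $F^\pi$, and the second follows from the first. Since $1-F^\pi(y)\le w\,\mathrm{pr}(Y>y)$ for all $\pi$, the value $y^*$ is finite.

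Put $V_{K+1}=1(Y\le y)$. Then $E^\pi Q_t=E^\pi V_{t+1}$, so the sum in (1) telescopes to $F^\pi(y)-EV_1(H_1;y)$, as in Murphy (2005). The sum is nonnegative and vanishes for the regime that minimizes each $Q_t$. Thus $EV_1(H_1;y)=F^*(y)$. ∎

*Proof of Lemma 2.2.* Condition on $\mathcal D_0$ and $\mathcal D_1$. If (A) fails, then $F^{\widetilde\pi_y}(y)\ge\tau$ at $y=\widehat y$, so the smallest grid point with this property passes. That point does not depend on $\mathcal D_2$. By Hoeffding's inequality, it passes with probability at most $e^{-\ell}=\eta/4$.

Now condition only on $\mathcal D_0$. Hoeffding's inequality and a union bound show that, with probability at least $1-\eta/4$, we have $|\widehat F_j^\pi(y)-F^\pi(y)|\le\zeta$ for all $\pi\in\mathcal L$, $y\in\mathcal Y$ and $j=1,2$. On this event,

$$\widehat F_2^{\widetilde\pi_y}(y)+w\sqrt{\ell/(2n)}\le\min_{\pi\in\mathcal L}F^\pi(y)+4\zeta .$$

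The right side is nondecreasing in $y$, which gives (B). ∎

*Proof of Theorem 2.3.* Fix a dyadic rational $y<y^*$. It belongs to $\mathcal Y$ for all large $n$, and some regime $\pi$ has $F^\pi(y)<\tau$. For any regime $\pi'$,

$$|F^\pi(y)-F^{\pi'}(y)|\le w\sum_t\mathrm{pr}\{\pi_t(H_t)\ne\pi'_t(H_t)\}.$$

Under any probability law, Borel sets can be approximated in measure by finite unions of dyadic cubes. Hence some step regime $\pi'$ has $F^{\pi'}(y)<\tau$. It lies in the default library for all large $n$, and $\zeta\to0$.

Lemma 2.2 and the Borel–Cantelli lemma now give $y\le\widehat y<q^{\widehat\pi}\le y^*$ eventually, almost surely. Letting $y\uparrow y^*$ along a sequence proves (A). For (B), the hypothesis gives $\min_{\mathcal L}F^\pi(y)<\tau-4\zeta$ with probability tending to one, and Lemma 2.2 applies again. ∎

### 5.2 Proof of Theorem 2.4(A)

By B1 and backward induction, every $Q_t$, and also $F^*$, is $\Lambda$-Lipschitz in $y$. Thus $F^{\pi^*}(y^*)=F^*(y^*)=\tau$. Define

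$$\mathcal E(\pi)=F^\pi(y^*)-\tau,\qquad\Delta(\pi)=\mathrm{pr}^{\pi^*}\{\pi_t(H_t)\ne\pi_t^*(H_t)\text{ for some }t\}.$$

**Lemma 5.1.** *For every $\pi$ and $y$, with the convention $0^0=1$,*

$$E|W^\pi-W^{\pi^*}|=2\Delta(\pi),\qquad\Delta(\pi)\le C\mathcal E(\pi)^{\alpha/(1+\alpha)},\tag{2}$$

$$\big|F^\pi(y)-F^{\pi^*}(y)-\mathcal E(\pi)\big|\le\tfrac12\mathcal E(\pi)+C|y-y^*|^{1+\alpha}.\tag{3}$$

*Proof.* The two weights are equal off the event defining $\Delta(\pi)$. On that event at most one of them is nonzero. Both have mean one, which gives the identity in (2).

Let $T$ be the first stage at which the regimes disagree, with $T=\infty$ if there is none. The trajectory up to $H_T$ has the same law under both regimes. By (1) and B3,

$$\mathcal E(\pi)\ge E^{\pi^*}\{M_T(H_T);\,T\le K\}\ge u\{\Delta(\pi)-\Lambda u^\alpha\}.$$

For $\alpha>0$, choose $u$ with $\Lambda u^\alpha=\Delta(\pi)/2$. For $\alpha=0$ the inequality in (2) is trivial.

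Finally, $F^\pi(y)-F^{\pi^*}(y)=E\{(W^\pi-W^{\pi^*})Q_K(H_K,A_K;y)\}$. The left side of (3) is therefore at most $2\Lambda|y-y^*|\Delta(\pi)$. Apply (2) and Young's inequality. ∎

Set

$$\delta=\max\{n^{-1/\kappa_1},(\ell/n)^{1/\kappa_2}\},\qquad s=\delta^g,\qquad\varepsilon=\delta^{\gamma-\alpha g}=s^{\max(1,\gamma-\alpha)}.$$

Since $\eta\ge n^{-2}$, $\delta$ is at most a negative power of $n$. The definitions of $\kappa_1$ and $\kappa_2$ give, for large $n$,

$$\log n\le\varepsilon^{-\nu}\le n\varepsilon^2s^\alpha,\qquad\sqrt{\ell/n}\le s^\gamma,\qquad n^{-1/2}\le\varepsilon\le s\le1.\tag{4}$$

Let $\Pi$ be the net class with smoothness $\beta$, radius $\lceil\Lambda\rceil$ and accuracy in $(\varepsilon/2,\varepsilon]$. Its index is $O(\log^2n)$, hence at most $n$. Both $\log|\Pi|$ and $\log|\mathcal L|$ are at most $C\varepsilon^{-\nu}$.

**Step 1: deviations.** Write $U_j^\pi=\widehat F_j^\pi-F^\pi$. By (2), the variable $(W^\pi-W^{\pi^*})1(Y\le y)$ has variance at most $2w\Delta(\pi)$. Bernstein's inequality, a union bound and (4) show that, with probability at least $1-3n^{-3}$,

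$$|U_j^\pi(y)-U_j^{\pi^*}(y)|\le C\{\varepsilon s^{\alpha/2}\Delta(\pi)^{1/2}+\varepsilon^2s^\alpha\}\quad\text{for all }y\in\mathcal Y.\tag{5}$$

Here $\pi$ ranges over $\Pi$ when $j=0$ and over $\mathcal L$ when $j=1,2$.

Symmetrization, ordering the observations by $Y$, and Doob's $L^2$ inequality give $E\sup_y|U_2^{\pi^*}(y)|\le4w/\sqrt n$. By the bounded differences inequality, with probability at least $1-\eta/4$,

$$\sup_y|U_2^{\pi^*}(y)|\le C\sqrt{\ell/n}\le Cs^\gamma.\tag{6}$$

We work on the event where (5), (6) and the conclusions of Lemma 2.2 hold. It has probability at least $1-\eta$ for large $n$.

**Step 2: the selected regimes.** Let $I=\mathcal Y\cap[y^*-1/\Lambda,y^*]$. Fix $y\in I$ and put $u=\max(s,y^*-y)$. Call $\pi$ *good at $y$* if

$$F^\pi(y)\le F^*(y)+C\varepsilon u^\alpha,\tag{7}$$

where the constant will be enlarged a fixed number of times. Since $F^*\le F^{\pi^*}$ and $\varepsilon\le u$, Lemma 5.1 shows that a good regime satisfies

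$$\mathcal E(\pi)\le Cu^{1+\alpha},\qquad\Delta(\pi)\le Cu^\alpha.\tag{8}$$

By B2, some $\pi^\circ\in\Pi$ minimizes $\varepsilon$-approximations of the functions $Q_t(\cdot,\cdot\,;y)$. Each of its decisions contributes at most $2\varepsilon$ to the integrand in (1). At a history with $M_t>2\varepsilon+2\Lambda u$, the treatment $\pi_t^*$ beats every other treatment at threshold $y$ by more than $2\varepsilon$. There $\pi^\circ$ agrees with $\pi^*$ and contributes zero.

The two weights thus agree off the event $\{\min_tM_t\le2\varepsilon+2\Lambda u\}$, so this event has the same probability under both regimes. That probability is at most $Cu^\alpha$ by B3. By (1), $\pi^\circ$ is good.

Next let $\pi'$ be the minimizer of $\widehat F_0^\pi(y)$ over $\Pi$ that enters the library. Comparing it with $\pi^\circ$ through (5) and (8) gives

$$F^{\pi'}(y)-F^*(y)\le C\varepsilon u^\alpha+C\varepsilon u^{\alpha/2}\Delta(\pi')^{1/2}.\tag{9}$$

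Put $z=\mathcal E(\pi')/u^{1+\alpha}$. Then (2), (3) and (9) imply $z\le C+Cz^{\alpha/(2+2\alpha)}$, so $z\le C$. Hence $\Delta(\pi')\le Cu^\alpha$, and (9) shows that $\pi'$ is good.

Repeat this comparison on $\mathcal D_1$, with $\mathcal L$ in place of $\Pi$ and $\pi'$ in place of $\pi^\circ$. It shows that $\widetilde\pi_y$ is good at $y$, with constants uniform over $y\in I$.

**Step 3: the tests.** Let $B\ge1$, and let $y\in I$ satisfy $u=y^*-y\ge Bs$. Then $s^\gamma\le u^\gamma/B$ and

$$\varepsilon u^\alpha\le u^{\max(1+\alpha,\gamma)}/B\le u^\gamma/B.$$

By B4 and (4)–(8),

$$\widehat F_2^{\widetilde\pi_y}(y)+w\sqrt{\ell/(2n)}\le\tau-u^\gamma/\Lambda+C\varepsilon u^\alpha+Cs^\gamma\le\tau-u^\gamma(1/\Lambda-C/B),$$

with $C$ independent of $B$. Fix $B$ large enough that all these thresholds pass.

At $y_0=\min I$, B4 and (7) give $\min_{\mathcal L}F^\pi(y_0)\le\tau-(2\Lambda)^{-\gamma}/\Lambda+C\varepsilon<\tau-4\zeta$ for large $n$. By Lemma 2.2(B), all grid points up to $y_0$ pass too. The grid spacing is at most $s$, so Lemma 2.2(A) yields

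$$y^*-(B+1)s\le\widehat y<q^{\widehat\pi}\le y^*.$$

If $\gamma\ge1+\alpha$, then $s=\delta$ and the proof is complete.

**Step 4: the case $\gamma<1+\alpha$.** Now $\widehat y\in I$, and (8) gives $\mathcal E(\widehat\pi)\le Cs^{1+\alpha}=C\delta^\gamma$. Taking the infimum over $\pi$ in the lower bound from (3) gives $F^{\pi^*}(y^*-v)\le F^*(y^*-v)+Cv^{1+\alpha}$. The upper bound from (3) and B4 then give

$$F^{\widehat\pi}(y^*-v)\le\tau-v^\gamma/\Lambda+Cv^{1+\alpha}+C\delta^\gamma\qquad(0<v\le1/\Lambda).$$

Take $v$ to be a sufficiently large constant multiple of $\delta$. Since $\gamma<1+\alpha$, the right side is below $\tau$ for large $n$. By Lemma 2.1, the regret is less than $v$. ∎

For Remark 2.6, take $\delta=n^{-1/\kappa_1}$ and return $\widetilde\pi_y$ at the largest grid point $y\le y^*-Bs$. Neither (5) nor Step 2 uses the condition on $\ell$ in (4). If $\gamma\ge1+\alpha$, then (7) and B4 give $F^{\widetilde\pi_y}(y)<\tau$. Otherwise Step 4 applies. In both cases the regret is at most $C\delta$.

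### 5.3 Proof of Theorem 2.4(B)

We use three constructions with a common form. Write $y_+=\max(y,0)$, $y_-=\max(-y,0)$ and $c_0=\min(\tau,1-\tau)/8$.

**Covariates.** The full covariate vector is drawn from a discrete law and revealed stage by stage, unaffected by treatment. Its support consists of $x^\circ=(1,\dots,1)$ and one or more blocks. Block $k\ge0$ is a regular grid of $N=J^d$ equally likely atoms in a cube of side $b_k=b2^{-k/\beta}$. We take $b=b(\beta)$ small, and place the cubes so that their projections on the first axis, enlarged threefold, are disjoint in $[0,1/2]$. Thus $X_1$ identifies the block. The atom $x^\circ$ carries the remaining mass.

**Outcomes.** Label two treatments at each stage $+$ and $-$. *Arm $\pm$* means $+$ at all stages before $K$, followed by $\pm$. After any other treatment sequence, and after arm $-$ at $x^\circ$, let $Y$ be uniform on $[-2,-1]$.

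In the remaining cases we specify the conditional distribution function on $[-1,1]$ and call it the *profile*. The leftover lower and upper masses are uniform on $[-2,-1]$ and $[1,2]$. All profiles below are nondecreasing and uniformly Lipschitz, and for large $n$ they take values in $[\tau/2,(1+\tau)/2]$. This has three consequences:

- B1 holds.
- $M_t\ge(1-\tau)/2$ along $\pi^*$, except at the last stage within the blocks. It suffices to check B3 there.
- Two profiles differing by a constant $a$ give laws with Kullback–Leibler divergence at most $Ca^2$ and log density ratio bounded by $C|a|$.

**Smoothness.** For fixed $y$, every profile below has the form $v+v_k+v(x)$ on block $k$, where $|v|\le C$, $|v_k|\le C2^{-k}$ and $|v(x)|\le C2^{-k}J^{-\beta}$. Minima and conditional averages within blocks preserve this form. Each $Q_t$ therefore has it on the projected grids.

Interpolate such a function using one smooth bump at $x^\circ$, one per block with width of order $b_k$, and one per atom with width of order $b_k/J$. Within each family the supports are disjoint and the heights are at most $C(\text{width})^\beta$. The interpolant has bounded Hölder norm, so B2 holds for large $\Lambda$.

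**Construction I: the unknown quantile.** Let

$$\delta=c(\ell/n)^{1/\kappa_2},\qquad s=\delta^g,\qquad r=\delta^{\gamma/(1+\alpha)}.$$

Then $\max(r,\delta)\le s$. Use one block consisting of a single atom $z$ of mass $m=r^\alpha/2$, so that $mr=\delta^\gamma/2$.

At $z$, give arm $-$ the profile $\tau+r$ and arm $+$ the profile $\tau+\psi(y)$. Here $\psi=0$ for $y\le s/3$, $\psi=2r$ for $y\ge2s/3$, and $\psi$ is linear in between. Put

$$\varphi(y)=c_0\{s^\gamma-(s-y_+)_+^\gamma-y_-^\gamma\},\qquad a=c_0s^\gamma+mr\le s^\gamma .$$

Under $P_j$, $j=0,1$, give arm $+$ at $x^\circ$ the profile $\tau+\{\varphi(y)-ja\}/(1-m)$. On $[-1,1]$,

$$F_j^*(y)=\tau+\varphi(y)+m\min\{\psi(y),r\}-ja.$$

Thus $y^*=0$ under $P_0$ and $y^*=s$ under $P_1$. In both cases $\varphi(y^*)-\varphi(y^*-u)\ge c_0(u/2)^\gamma$, which gives B4. In both cases $M_K=r$ at $z$, whose mass is at most $r^\alpha$, which gives B3.

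Under $P_0$, a regime that does not use arm $+$ at $z$ has

$$F^\pi(y^*-\delta/3)\ge\tau-c_0(\delta/3)^\gamma+mr\ge\tau.$$

Under $P_1$, the same inequality holds for a regime that does use arm $+$ at $z$, because $s-\delta/3\ge2s/3$. Either error causes regret at least $\delta/3$.

The divergence between the two laws of the sample is at most $Cna^2\le Cn\delta^{\kappa_2}\le\ell/6$ for small $c$. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Theorem 2.2), one of the two errors has probability at least $e^{-\ell/6}/4$. This exceeds $\eta$ when $\eta\le1/8$. Hence $R_n(\eta)\ge\delta/3$.

**Construction II: the unknown decision rule.** Let $r=cn^{-1/(2+\alpha+\nu)}$ and $J=\lceil r^{-1/\beta}\rceil$. Use only block $0$, with mass $m=r^\alpha/2$. At its atom $x$, give arms $\pm$ the constant profiles $\tau\pm\sigma_xr$, where the $\sigma_x$ are independent uniform signs. At $x^\circ$ use $\tau+(mr-c_0y_-^\gamma)/(1-m)$.

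Then $F^*(y)=\tau-c_0y_-^\gamma$ on $[-1,1]$, so $y^*=0$ and B4 holds. Also $M_K=2r$ on the block, so B3 holds.

Changing one sign changes the law of the sample by divergence at most $Cnmr^2/N\le Cnr^{2+\alpha+\nu}$. For small $c$, Pinsker's inequality shows that any estimator misses the best arm at each atom with probability at least $1/4$, averaged over the signs. Hence, for some choice of signs, it misses at least an eighth of the atoms with probability at least $1/7$.

On that event $F^{\widehat\pi}\ge F^*+r^{1+\alpha}/8$ on $[-1,1]$, so the regret is at least $r^{(1+\alpha)/\gamma}$. This is of order $n^{-1/\kappa_1}$ when $\gamma\le1+\alpha$ or $\alpha=0$.

**Construction III: $\alpha>0$ and $\gamma>1+\alpha$.** Let $\delta=c(n\log n)^{-1/\kappa_1}$ and

$$u_k=2^{-k}\delta,\qquad r_k=u_k^{\gamma-\alpha}\le u_k,\qquad m_k=u_k^\alpha,\qquad J=3\lceil r_0^{-1/\beta}\rceil .$$

Use all blocks, with masses $m_k$. Their total $m$ is at most $1/2$ for large $n$. Divide each block into triples. Independently in each triple, choose one atom uniformly and set $\xi_x=-1$ there. Set $\xi_x=1$ at the other two.

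On block $k$, give arm $+$ the profile $\tau$ and arm $-$ the profile

$$\tau+\xi_xr_k+2\min\{u_k,(y+u_k)_+\}.$$

At $x^\circ$ use $\tau-c_0(y+\delta)_-^\gamma/(1-m)$. Then $F^*(0)=\tau$, and for $u_k\le u\le1$,

$$F^*(-u)\le\tau-c_0(u-\delta)_+^\gamma-u_k^\gamma/3.$$

For $u\le2\delta$, choose $k$ with $u_k\le u\le2u_k$. For $u>2\delta$, use the middle term. This proves $y^*=0$ and B4. On block $k$ we have $M_K\ge u_k$, and $\sum_{u_k\le u}m_k\le Cu^\alpha$, which proves B3.

Let $L_x$ be the likelihood ratio of $\xi_x=-1$ against $\xi_x=1$, computed from the observations at atom $x$ of block $k$. Put $\omega_k=nm_kr_k^2/N$. Then $\log L_x$ is a sum of independent terms bounded by $Cr_k$, and its variance and absolute mean are at most $C\omega_k$. Moreover,

$$\omega_k+r_k\le2^{-k}(Cn\delta^{\kappa_1}+r_0).$$

For small $c$ and large $n$, Bernstein's inequality gives $\mathrm{pr}(|\log L_x|>1/8)\le2n^{-2^{k+1}}$. Since $N\le n$, with probability at least $3/4$ we have $|\log L_x|\le1/8$ at every atom. On this event each atom has posterior probability at most $(1+2e^{-1/4})^{-1}<2/5$ that $\xi_x=-1$.

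Let $S$ be the set of block atoms where the estimated regime uses arm $-$. Give an atom in block $k$ the weight $m_kr_k/N$. Regret below $\delta$ requires $F^{\widehat\pi}(-\delta)<\tau$. This in turn requires the atoms with $\xi_x=-1$ to carry more than half the weight of $S$. On the event above, Markov's inequality bounds the posterior probability of this by $4/5$.

Hence, for some $\xi$, the regret is at least $\delta$ with probability at least $3/20>1/8$. The three constructions together prove (B). ∎

### 5.4 Proof of Theorem 2.7

Suppose that an estimator is consistent under every law in the model. Put $s_1=2^{-10}$ and $\lambda=3/4-2s_1$.

All our laws agree on $X\ge1/2$. There the treatments are equally likely, treatment $-1$ gives $Y=1$, and treatment $1$ gives $Y=0$ with probability $\lambda$ and $Y=2$ otherwise. On $X<1/2$, let $Y\in\{0,2\}$ and write $\mu(x,a)=\mathrm{pr}(Y=0\mid X=x,A=a)$. Potential outcomes are independent of $A$ given $X$.

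Let $u(\pi)$ be the Lebesgue measure of $\{x\ge1/2:\pi(x)=-1\}$, and let $m(\pi)=\int_0^{1/2}\mu\{x,\pi(x)\}\,dx$. Then

$$F^\pi(0)=\lambda/2-\lambda u(\pi)+m(\pi),\qquad F^\pi(1)=\lambda/2+(1-\lambda)u(\pi)+m(\pi).\tag{10}$$

Under $P_1$, the treatments are equally likely everywhere, $\mu(x,1)=1/4$ and $\mu(x,-1)=1/2$. Thus $F^*(1)=1/2-s_1$.

Suppose that $P_k$ has been constructed with $F^*(1)=1/2-s_k$, where $s_k>0$. Then $y^*=2$. By consistency, there is a sample size $n_k\ge k$ at which $q^{\widehat\pi}=2$ with probability at least $0.9$. By (10), this event implies $u(\widehat\pi)\le4s_k$.

Set $s_{k+1}=s_k/(100n_k)$. Let $I_k$ be an interval of length $128s_k$ placed immediately after $I_{k-1}$, with $I_1$ starting at $0$. These intervals have total length at most $1/4$. Put $\theta=(s_k-s_{k+1})/|I_k|\le1/128$.

Cut $I_k$ into $100n_k^2$ equal cells and halve each cell. Using independent fair coins, assign the two halves of each cell to the following two types.

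| Type | $\mathrm{pr}(A=1\mid x)$ | $\mu(x,1)$ | $\mu(x,-1)$ |
|---|---|---|---|
| I | $3/4$ | $1/8$ | $7/8-6\theta$ |
| II | $1/4$ | $5/8$ | $3/8+2\theta$ |

The average of $\min_a\mu(x,a)$ over $I_k$ rises from $1/4$ to $1/4+\theta$. The modified law therefore has $F^*(1)=1/2-s_{k+1}$ for every outcome of the coins.

The equal mixture of the two types gives exactly the law of $(A,Y)$ given $x$ under $P_k$. The probability that some cell contains two of the $n_k$ observations is at most $0.01$. Off that event, the law of the data averaged over the coins coincides with its law under $P_k$. Given the data, the coins of the unvisited cells remain fair.

Consider

$$Z=\frac1{|I_k|}\int_{I_k}\big[\mu\{x,\widehat\pi(x)\}-\min_a\mu(x,a)\big]\,dx\in[0,3/4].$$

On an unvisited cell, the integrand has conditional mean at least $1/8-\theta\ge15/128$, whichever treatment is chosen. At least $99\%$ of the cells are unvisited, so $E(Z\mid\text{data})\ge14/128$. It follows that $\mathrm{pr}(Z\ge1/32\mid\text{data})\ge1/10$.

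Some fixed outcome of the coins therefore gives probability at least $0.089$ to the event

$$G_k=\{u(\widehat\pi)\le4s_k,\ Z\ge1/32\}.$$

Use this outcome to define $P_{k+1}$.

Let $P_\infty$ incorporate the modifications on all the intervals. It belongs to the model. It differs from $P_{k+1}$ only on covariates of total probability at most $256s_{k+1}\le1/(100n_k)$. Thus $G_k$ has probability at least $0.079$ under $P_\infty$, for every $k$.

Under $P_\infty$ we have $\lambda/2+\min_\pi m(\pi)=1/2$. By (10), $F^*(0)<1/2=F^*(1)$, so $y^*=1$. On $G_k$, however,

$$F^{\widehat\pi}(0)\ge1/2-4s_k+|I_k|/32=1/2,$$

so $q^{\widehat\pi}=0$. The regret equals one with probability at least $0.079$ along $n_k\to\infty$, which contradicts consistency under $P_\infty$. ∎

## References

Ai, C., Wu, Z., and Zhang, Z. (2026). Data-automated policy learning for nonlinear welfare. arXiv:2606.01659.

Alipour-Vaezi, M., Zhong, H., and Khodadadian, S. (2026). Risk-sensitive reinforcement learning with smoothed quantile objectives. arXiv:2608.22227.

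Angelopoulos, A. N., Bates, S., Candès, E. J., Jordan, M. I., and Lei, L. (2021). Learn then test: Calibrating predictive algorithms to achieve risk control. arXiv:2110.01052.

Aronow, P. M., Robins, J. M., Saarinen, T., Sävje, F., and Sekhon, J. (2021). Nonparametric identification is not enough, but randomized controlled trials are. arXiv:2108.11342.

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35:608–633.

Devroye, L. (1982). Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 4:154–157.

Guggenberger, P., Mehta, N., and Pavlov, N. (2026). Minimax regret treatment rules with finite samples when a quantile is the object of interest. arXiv:2601.03428.

Lei, C. and Qu, A. (2026). Risk-aware quantile learning for personalized dynamic treatment regimes. arXiv:2608.05434.

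Linn, K. A., Laber, E. B., and Stefanski, L. A. (2014). Interactive Q-learning for probabilities and quantiles. arXiv:1407.3414. Published as Interactive Q-learning for quantiles, *Journal of the American Statistical Association*, 112:638–649 (2017).

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Murphy, S. A. (2005). A generalization error for Q-learning. *Journal of Machine Learning Research*, 6:1073–1097.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, 5:595–620.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, L., Zhou, Y., Song, R., and Sherwood, B. (2018). Quantile-optimal treatment regimes. *Journal of the American Statistical Association*, 113:1243–1254.

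Xia, J., Zhang, J., and Kong, D. (2025). Successive classification learning for estimating quantile optimal treatment regimes. arXiv:2507.11255.
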